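# The Minimal Order of Smooth Stabilizing Controllers for Triangular Systems with Time-Delayed Dynamic Input Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy and Khorrami regulate an uncertain triangular system of order $n$, driven through nonlinear input dynamics with an unknown time-varying delay, by an output-feedback controller with $n+3$ states. We determine how far this number can be reduced for time-invariant $C^2$ controllers that provide both global regulation and Lyapunov stability. If the closed loop must have a stable equilibrium, the least order is exactly $\max\{2,n-1\}$. If it need only have a stable compact set on which the plant is at rest, the least order is exactly three for every $n\ge4$, and two for $n=2,3$. The lower bounds already hold for plants without delay. The matching controllers are $C^\infty$ and delay-independent.

## I. Introduction

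We study the uncertain systems

$$
\begin{aligned}
\dot x_i&=a_i(x_1)x_{i+1}+\phi_i(t,x),\qquad i=1,\dots,n-1,\\
\dot x_n&=\mu(t,x,\psi,u),\qquad \dot\psi=q_\psi(t,x,\psi,u,x_\Delta,\psi_\Delta,u_\Delta),\\
y&=[x_1,x_n]^T,
\end{aligned}\tag{1}
$$

where $n\ge2$, the input $u$ is scalar, and only $y$ is measured. The vector $\psi$ is the state of the input dynamics, and a subscript $\Delta$ means evaluation at time $t-\Delta(t)$. The functions $a_i$ are known, while $\phi_i$, $\mu$, $q_\psi$ and $\Delta$ are not.

Krishnamurthy and Khorrami [1], building on [2] and on dynamic high-gain scaling [3], [4], drive $x$ and $\psi$ to zero from every initial condition. Their controller has $n-1$ observer states, an input extension, two scaling parameters and one adaptation parameter. We ask how many of these $n+3$ states are needed.

The closest earlier lower bound is due to Byrnes, Helmke and Morse [5]. They showed by linearization that a smooth adaptive stabilizer with convergent state needs as many states as some linear compensator that puts the poles in the closed left half-plane. For (1), that method gives $n-2$, and it does not cover controllers that keep oscillating. Conversely, Mårtensson [6] obtained adaptive stabilizers for linear plants by searching through compensators of a known order; see [7] for a nonlinear extension.

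It is also known that time variation can replace an observer for a known linear plant [8]–[10]. For some uncertain triangular systems, delayed outputs can do so [11], at the cost of infinite-dimensional memory.

For smooth controllers that also provide Lyapunov stability, we find the exact orders for (1). The lower bounds rest on a volume argument: a controller that regulates the whole class cannot give the nominal closed loop any asymptotically stable compact set. This raises $n-2$ to $n-1$. Together with Sard's theorem, it also excludes two-state controllers for $n\ge4$, whether or not they oscillate. We then attain both bounds. In particular, a phase, a gain and the input extension of [1] suffice for every $n$.

## II. Notations and Assumptions

**Notations:** The Euclidean norm is $|\cdot|$, and $\mu_t,\mu_x,\mu_\psi,\mu_u$ are partial derivatives. The designer knows the $a_i$ and a continuous nondecreasing function $\gamma$ with $\gamma(s)\ge1+s$. Everything else is unknown, including a constant $\theta\ge1$ and a class $\mathcal K_\infty$ function $\alpha_\psi$. We abbreviate

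$$
\begin{gathered}
\alpha=\alpha_\psi(|\psi|),\qquad \alpha_\Delta=\alpha_\psi(|\psi_\Delta|),\qquad \mu_\Delta=\mu(t-\Delta,x_\Delta,\psi_\Delta,u_\Delta),\\
G=\theta\gamma(|x|+|u|+|x_\Delta|+|u_\Delta|).
\end{gathered}
$$

The functions $\phi_i,q_\psi$ are continuous, and locally Lipschitz in the arguments other than $t$. The inequalities below hold for all values of their arguments.

**Assumption A1:** (upper diagonal terms) Each $a_i$ is positive and $C^1$.

**Assumption A2:** (triangular uncertainty) $|\phi_i(t,x)|\le\theta\gamma(|x_1|)\sum_{k\le i}|x_k|$.

**Assumption A3:** (input perturbation) The function $\mu$ is $C^1$, and

$$
\begin{gathered}
\mu_u\ge1/\theta,\qquad |\mu|\le\theta\gamma(|y|+|u|),\qquad |\mu_x|\le G(1+\sqrt\alpha),\\
|\mu_t|+|\mu_\psi q_\psi|\le G\big(|x|+|x_\Delta|+\sqrt\alpha+\sqrt{\alpha_\Delta}\big).
\end{gathered}
$$

**Assumption A4:** (input dynamics) There is a positive definite, proper $C^1$ function $V_\psi(\psi)\le\theta\alpha$ with

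$$
\frac{\partial V_\psi}{\partial\psi}q_\psi\le-\alpha+G\big(|x|^2+\mu^2+|x_\Delta|^2+\mu_\Delta^2\big).
$$

**Assumption A5:** (delay) $\Delta$ is $C^1$, $0\le\Delta\le\theta$, and $\dot\Delta\le1-1/\theta$.

A *controller of order $m$* is a system

$$
\dot z=F(z,y),\qquad u=H(z,y),\qquad z\in Z,\tag{2}
$$

where $Z\subset\mathbb R^m$ is open and nonempty, and $F,H$ are $C^2$ on $Z\times\mathbb R^2$. Initial data are continuous histories of $(x,\psi,z)$ on $[-\theta,0]$. Each of the following properties is required for every plant satisfying A1–A5.

- **P1** (global regulation): Every solution exists for all $t\ge0$, $z$ stays in a compact subset of $Z$, and $(x,\psi)\to0$.
- **P2** (stable set): There is a nonempty compact $S\subset Z$, which may depend on the plant, such that $\{x=0,\psi=0,z\in S\}$ is Lyapunov stable.
- **P3** (stable equilibrium): P2 holds with $S$ a single point.

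**Theorem 1:** Fix $n\ge2$ and the known functions $a_i,\gamma$. Under A1–A5, the following hold for controllers (2).

(a) The least order compatible with P1 and P2 is $3$ if $n\ge4$, and $2$ if $n=2,3$.

(b) The least order compatible with P1 and P3 is $\max\{2,n-1\}$.

(c) For $n\ge4$, P1 alone forces $m\ge2$. If P1 holds and $m\le n-3$, there is a delay-free plant on which $z(t)$ has no limit for almost every initial state.

The orders in (a) and (b) are attained by $C^\infty$ controllers.

**Remark 1:** A2–A5 follow from the corresponding assumptions of [1], taken on the whole $\psi$-space, by choosing $\gamma$ above the known bounding functions. The cascading dominance condition of [1] is not used. The lower bounds do not exploit this extra generality: whenever the $a_i$ are admissible in [1], so are the test plants of Section III. Differentiability of the $a_i$ is used only in that section. $\diamond$

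**Remark 2:** P1 with P3 is the usual conclusion of Lyapunov-based adaptive control [12]. The theorem of [1] states only boundedness and convergence. On the test plants, however, its nonincreasing Lyapunov functional also yields a stable equilibrium, with the parameter estimate at its ideal value and both scaling parameters frozen above their thresholds. $\diamond$

**Remark 3:** The lower bounds make no claim about nonsmooth, hybrid or explicitly time-varying controllers. Under P1 alone and for $n\ge4$, Theorem 1 shows that the least order is two or three, and we do not decide which. $\diamond$

## III. Lower Bounds on the Controller Order

**Test plants:** Consider

$$
\begin{aligned}
\dot x_1&=a_1(x_1)x_2+x_1+f(x_1),\\
\dot x_i&=a_i(x_1)x_{i+1}\quad(1<i<n),\qquad \dot x_n=u-u^*,
\end{aligned}\tag{3}
$$

where $|u^*|\le1$ is constant and $f$ is smooth and compactly supported, with $f(0)=0$. With $\dot\psi=-\psi$ and $\Delta=0$, these plants satisfy A1–A5. We omit the decoupled variable $\psi$, so the closed loop is a $C^1$ vector field on $\mathbb R^n\times Z$. We call it *nominal* when $f=0$.

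Throughout this section, the controller satisfies P1 on the plants (3).

**Lemma 1:** No nominal closed loop has a nonempty asymptotically stable compact set.

*Proof.* Suppose that it has one. Choose compact neighborhoods $\mathcal N_0\subset\mathcal N$ of the set and a time $T>0$ such that solutions from $\mathcal N_0$ stay in the interior of $\mathcal N$ on $[0,T]$ and lie in the interior of $\mathcal N_0$ at time $T$.

Regard $f(x_1(t))$ as an additive disturbance. By compactness and Gronwall's inequality, there is $\delta_0>0$ such that both properties persist whenever $\sup|f|\le\delta_0$, however large $f'$ is. For such $f$, solutions from $\mathcal N_0$ stay in $\mathcal N$ forever.

Let $L$ bound the absolute value of the nominal divergence on $\mathcal N$. Choose $f$ with $\sup|f|\le\delta_0$ and $f'=L+1$ on some interval $[-\varepsilon,\varepsilon]$. The perturbed field has divergence at least $1$ on $\mathcal N_\varepsilon=\mathcal N\cap\{|x_1|\le\varepsilon\}$.

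For each integer $i\ge0$, consider the closed set of points of $\mathcal N_0$ whose perturbed solutions lie in $\mathcal N_\varepsilon$ for all $t\ge i$. By P1 these sets cover $\mathcal N_0$, so one of them has positive volume. Its image at time $i$ also has positive volume. By Liouville's formula, that volume then grows at least by the factor $e^{t-i}$. This is impossible inside $\mathcal N$. $\square$

**Linearization at an equilibrium:** Let $(0,z^*)$ be an equilibrium of a nominal closed loop. Let $E^u$ be the unstable subspace of its Jacobian, and let $k$ be the rank of the observability matrix of $(H_z,F_z)$ at $(z^*,0)$. The next lemma applies the method of [5].

**Lemma 2:** If $k\le n-3$, then $E^u$ is not contained in $\{x=0\}$.

*Proof.* Let $O$ be the unobservable subspace of $(H_z,F_z)$. The Jacobian leaves $\{0\}\times O$ invariant. In the quotient, the linearized controller has order $k$ and transfer function $[p_1,p_2]/p_0$, where $p_0$ is its characteristic polynomial and $\deg p_1,\deg p_2\le k$. The closed-loop characteristic polynomial of the quotient is

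$$
(s-1)s^{n-2}\big(sp_0(s)-p_2(s)\big)-a_1(0)\cdots a_{n-1}(0)\,p_1(s).\tag{4}
$$

The first term is monic, vanishes at $s=1$, and is divisible by $s^{n-2}$. It therefore has a negative coefficient in some degree at least $n-2$. The second term has degree at most $n-3$ and cannot alter that coefficient.

A monic real polynomial with all roots in the closed left half-plane has nonnegative coefficients. Hence (4) has a root with positive real part, and $E^u\not\subset\{0\}\times O$.

Finally, on an invariant subspace contained in $\{x=0\}$, the last plant equation forces $H_zz=0$. Every such subspace therefore lies in $\{0\}\times O$. $\square$

We use two standard facts about an equilibrium of a $C^1$ field with $E^u\ne\{0\}$ [13, Ch. 5].

- There is a $C^1$ manifold tangent to $E^u$ whose points approach the equilibrium in backward time.
- The points whose forward orbits remain in a sufficiently small neighborhood of the equilibrium lie in a $C^1$ manifold of positive codimension.

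**Equilibria in a stable set:** Suppose that $M=\{0\}\times S$ is compact and Lyapunov stable for a nominal closed loop. Then $M$ is forward invariant. Thus $S$ is forward invariant under the flow $\varphi_t$ of $F(\cdot,0)$, and

$$
S\subset\Sigma:=\{z\in Z:H(z,0)=u^*\}.
$$

By P1, the $\omega$-limit set of every solution is a compact invariant subset of $\{x=0\}$. It therefore lies in $\{0\}\times\Sigma$ as well.

**Lemma 3:** At any equilibrium $(0,z^*)\in M$, we have $n-2\le k\le m-1$.

*Proof.* If $k\le n-3$, Lemma 2 gives a point with $x\ne0$ whose backward orbit tends to $(0,z^*)$. This contradicts the stability of $M$.

Suppose that $k=m$. The map sending $z$ to the function $t\mapsto H(\varphi_t(z),0)-u^*$ in $C[0,1]$ then has injective derivative at $z^*$. Hence $z^*$ is an isolated zero of this map.

Every point of $S$ is a zero, so $z^*$ is isolated in $S$. It follows that $(0,z^*)$ is itself stable. For a solution starting nearby, the $\omega$-limit set consists of points $(0,z)$ with $z$ a zero close to $z^*$, so it equals $\{(0,z^*)\}$. The equilibrium is thus asymptotically stable, contradicting Lemma 1. $\square$

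**Lower bounds in (a) and (b):** Under P3, Lemma 3 gives $m\ge n-1$. Now assume only P2, and let $m\le2$.

Order zero is impossible, since $H(0)$ would have to equal every $u^*\in[-1,1]$. For $m=1,2$, Sard's theorem applies to the $C^2$ function $H(\cdot,0)$. Choose a regular value $u^*\in[-1,1]$.

If $m=1$, then $\Sigma$ is discrete. Every point of $S$ is an equilibrium with $H_z\ne0$. Thus $k=m$, contradicting Lemma 3.

If $m=2$, then $\Sigma$ is a closed one-dimensional submanifold of $Z$, and its components are circles or open arcs. The compact set $S$ meets finitely many of them. The resulting pieces of $M$ are at positive distance from one another, so each is stable. We may therefore assume that $S$ lies in one component $\Sigma_0$. There are two cases.

1. *$S=\Sigma_0$.* A neighborhood of $S$ then meets $\Sigma$ only in $S$. Solutions starting near $M$ stay near $M$, so their $\omega$-limit sets lie in $M$. Hence $M$ is asymptotically stable, contradicting Lemma 1.

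2. *$S\ne\Sigma_0$.* Then $S$ lies in an open arc. A forward orbit in $S$ moves monotonically along this arc and converges to an equilibrium in $S$. Lemma 3 gives $n-2\le1$.

Thus P2 requires $m\ge2$ for all $n$, and $m\ge3$ for $n\ge4$.

**Proof of (c):** Let $m\le n-3$. By Lemma 2, every equilibrium $(0,z^*)$ of a nominal closed loop has $E^u\ne\{0\}$. Cover these equilibria by countably many of the neighborhoods in the second fact above, as in [14].

At some integer time, any convergent solution lies on one of the corresponding manifolds of positive codimension. Since the flow maps are local diffeomorphisms, the initial states of convergent solutions form a null set.

If $m=0$, P1 makes every solution converge. The same holds if $m=1$ and $u^*$ is a regular value, because the $\omega$-limit sets are connected and $\Sigma$ is discrete. Both orders are therefore excluded when $n\ge4$. $\square$

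## IV. Control Design and Stability Analysis

Both controllers come from one construction. We choose a linear compensator, embed it in a nonlinear law with three gains, and schedule all three gains by a single state.

**Choosing the linear compensator:** Put $d=n-1$. With a prime denoting $d/d\tau$, consider

$$
\xi_i'=\xi_{i+1}\ (i<d),\qquad \xi_d'=v,\qquad
\begin{bmatrix}v\\ w'\end{bmatrix}=K_1(\tau)\xi_1+K_2(\tau)\xi_d+K_3(\tau)w,\tag{5}
$$

where $w\in\mathbb R^\ell$.

**Lemma 4:** System (5) can be made exponentially stable

(i) with constant $K_i$ and $\ell=\max\{0,n-3\}$;

(ii) if $n\ge4$, with smooth periodic $K_i$ and $\ell=0$.

*Proof.* (i) For $d=1$, take $v=-\xi_1$. For $d\ge2$, realize $[p_1,p_2]/p_0$ in observer form, with $p_0$ monic of degree $d-2$ and $\deg p_1,\deg p_2\le d-2$. The closed-loop polynomial $s^dp_0-s^{d-1}p_2-p_1$ can be any monic polynomial of degree $2d-2$.

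(ii) We use the idea of nullification by memoryless feedback from [10]. Let $\Phi_\lambda$ be the linear map that first replaces $\xi_d$ by $\lambda\xi_1$ and then runs the chain with $v=0$ for unit time. We claim that every vector is annihilated by some product of these maps.

Under repeated application of $\Phi_0$, the coordinate $\xi_1$ follows a polynomial. If this polynomial is zero, $\Phi_0$ annihilates the vector. Otherwise we reach an integer time with $\xi_1\ne0$, which we relabel as time zero.

The sampled chain of $d-1$ integrators is controllable. Hence there is a $C^{d-2}$ spline $p$ of degree at most $d-1$, with integer knots, whose derivatives of orders $0,\dots,d-2$ equal $\xi_1,\dots,\xi_{d-1}$ at time $0$ and vanish at time $d$.

The cardinal B-spline of degree $d-1$ is positive on $(0,d)$ and has zero data at both ends. By adding a suitable multiple of it, we arrange that $p(i)\ne0$ for $i=0,\dots,d-1$. With $\lambda_i=p^{(d-1)}(i+)/p(i)$, the product $\Phi_0\Phi_{\lambda_{d-1}}\cdots\Phi_{\lambda_0}$ annihilates the vector. This proves the claim.

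Applying the claim to a nonzero vector in the range of a product lowers the rank. Some finite product is therefore zero.

To approximate $\Phi_\lambda$, use $v=L(\lambda\xi_1-\xi_d)$ for time $L^{-1/2}$, and $v=0$ for the rest of the unit interval. During the first part, $\xi$ stays bounded and $\xi_1,\dots,\xi_{d-1}$ change by $O(L^{-1/2})$. The final value of $\xi_d$ tends to $\lambda\xi_1(0)$. Thus the transition matrix tends to $\Phi_\lambda$ as $L\to\infty$.

For large $L$, the approximating product has norm less than one. This persists under smooth periodic approximation of the gains in $L^1$. $\square$

Fix either choice, and write (5) as $X'=A(\tau)X$ with $X=(\xi,w)$. There is a smooth symmetric matrix $P$, constant or periodic respectively, such that

$$
P\ge I,\qquad P'+PA+A^TP\le-2I.\tag{6}
$$

**Control law and its realization:** A constant $\delta\in(0,\frac12)$, depending only on (5) and (6), will be fixed in Lemma 6. Choose positive $C^\infty$ functions $b_i(x_1)$ with $|a_i/b_i-1|\le\delta$, and put $\bar b_i=b_1\cdots b_i$. For gains $\kappa,r,g\ge1$, define

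$$
\xi_1=b_1x_2+\kappa x_1,\qquad \xi_i=\bar b_i\,x_{i+1}/r^{i-1}\quad(2\le i\le d).\tag{7}
$$

Note that $\xi_d$ is measured. We impose

$$
\begin{gathered}
\begin{bmatrix}\hat v\\ \dot w/r\end{bmatrix}=K_1(\tau)(\dot x_1+\kappa x_1)+K_2(\tau)\xi_d+K_3(\tau)w,\qquad \dot\tau=r,\\
\dot u=g(\tilde u-\dot x_n),\qquad \tilde u=r^d\hat v/\bar b_d.
\end{gathered}\tag{8}
$$

The equation for $u$ is the input extension of [1], [2]. The gains will be smooth functions of a state $\rho>0$ obeying $\dot\rho=\Lambda(\rho,y,u,w)\ge0$.

No differentiation of $y$ is required. Indeed, (8) has the form

$$
\frac d{dt}(u,w)=R_0(\rho,\tau,y,w)+R_1(\rho,\tau,x_1)\dot x_1+R_2(\rho)\dot x_n.
$$

With $W=\int_0^{x_1}R_1(\rho,\tau,s)\,ds+R_2(\rho)x_n$, it is realized by

$$
(u,w)=\zeta+W,\qquad \dot\zeta=R_0-rW_\tau-\Lambda W_\rho.\tag{9}
$$

In case (i), the phase $\tau$ is omitted, and $z=(\rho,\zeta)$ has dimension $\ell+2=\max\{2,n-1\}$. In case (ii), with period $T$, take

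$$
z=\big(\rho\cos(2\pi\tau/T),\ \rho\sin(2\pi\tau/T),\ \zeta\big)\in(\mathbb R^2\setminus\{0\})\times\mathbb R,
$$

which has dimension three.

**Bounds on the unmeasured variables:** Define

$$
\mathcal I(t)=V_\psi(\psi(t))+\int_{t-\theta}^t(|x|^2+\mu^2+\alpha)\,ds.
$$

**Lemma 5:** For $N\ge j\ge1$ there is $B\ge N$ with the following property. Suppose that $\theta\le j$, $\mathcal I(0)\le j$, and $|x|+|u|\le j$ on $[-\theta,0]$. If $|x_1|,|x_n|,|u|\le N$ on $[0,t]$, then $|x|+|u|\le B$ on $[-\theta,t]$ and $\mathcal I(t)\le B$. Moreover, on any solution of (1), $y\to0$ implies $x\to0$.

*Proof.* Along the solution, write $\phi_i=\sum_{k\le i}f_{ik}(t)x_k$. We can take $|f_{ik}|\le L$ and $1/L\le a_i\le L$, with $L=L(j,N)$. For all linear systems with such measurable coefficients, and every unit interval $J$,

$$
\max_J|x|\le C(n,L)\max_J|y|.\tag{10}
$$

Otherwise there are solutions on $[0,1]$ with $\max|x|=1$ and $\max|y|\to0$. Their first $n-1$ coordinates are uniformly Lipschitz. Along a subsequence, the solutions converge uniformly and the coefficients converge weak-*. The limit is a nonzero solution of a system of the same type with $y\equiv0$. Its equations successively give $x_2\equiv0,x_3\equiv0,\dots$, a contradiction.

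Inequality (10), together with Gronwall's inequality for times up to $1$, bounds $x$. It also proves the last assertion.

Now $\mu$ and $G$ are bounded, so $\dot V_\psi\le-\alpha+C\le-V_\psi/j+C$ with $C=C(j,N)$. The second inequality bounds $V_\psi$. The first then bounds the integral of $\alpha$ over subintervals of $[0,t]$ of length at most $j$. Negative times contribute at most $\mathcal I(0)$. $\square$

**Lyapunov estimate for constant gains:** Let $v$ be given by (5) and (7), and let $\bar K=\max_\tau|K_1(\tau)|$. Put $\sigma=(x_n,u,w)$ and

$$
\begin{gathered}
\nu=(|X|^2+\kappa^2x_1^2)^{1/2},\qquad \eta=\bar b_d\mu/r^d-v,\qquad \omega=\max\{0,|\eta|-3\delta\bar K\nu\},\\
V=\kappa x_1^2+X^TPX/r,\qquad U=V+\omega^2/r.
\end{gathered}
$$

Here $\eta$ is the scaled input mismatch. The dead zone in $\omega$ lets us proceed without an upper bound on $\mu_u$.

**Lemma 6:** For a suitable fixed $\delta$, and all $j,B\ge1$, there are gains $\kappa,r,g$ and a number $N'$ with the following property. Let $\theta\le j$, and let (8) hold with these gains on $[t_0,t_1)$. Suppose that

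$$
|x_1(t_0)|\le j+\tfrac14,\qquad |w(t_0)|\le B,\qquad \mathcal I(t_0)\le B,
$$

and that $|x|+|u|\le B$ on $[t_0-\theta,t_0]$. Then, on $[t_0,t_1)$,

$$
U(t)+\frac14\int_{t_0}^t(\nu^2+\omega^2)\,ds\le U(t_0)+\frac{\mathcal I(t_0)}r,\tag{11}
$$

$$
|x_1|\le j+\tfrac12,\qquad |\sigma|\le N',\qquad \int_{t_0}^t(|y|^2+|w|^2)\,ds\le N'.\tag{12}
$$

*Proof.* Constants $c$ depend only on (5) and (6). Constants $C$ may also depend on $j,B,\delta$ and the known functions, and constants $C'$ may also depend on $r$. None depends on $g$ or on the particular plant.

Set $\kappa=j\gamma(j+1)/\delta$. At $t_0$ we have $|X|+\omega\le C$. Hence, for large $r$,

$$
U(t_0)+\mathcal I(t_0)/r\le\kappa(j+\tfrac14)^2+C/r<\kappa(j+\tfrac12)^2.\tag{13}
$$

Work on the maximal interval from $t_0$ on which $U\le\kappa(j+\frac12)^2$. There,

$$
|x_1|\le j+\tfrac12,\quad \nu+\omega\le C\sqrt r,\quad |x_{i+1}|\le Cr^{i-1}\nu,\quad |\mu|\le Cr^d(\nu+\omega).\tag{14}
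$$

Comparing $\mu$ with its value at $u=0$ gives $|u|\le j(|\mu|+j\gamma(|y|))\le C'$. Thus $G\le C'$.

*The estimate for $V$.* The controller uses $\dot x_1+\kappa x_1$ in place of $\xi_1$. The resulting error is

$$
e=\dot x_1+\kappa x_1-\xi_1=(a_1/b_1-1)(\xi_1-\kappa x_1)+\phi_1,
$$

and the choice of $\kappa$ gives $|e|\le3\delta\nu$. Differentiating (7) and using (8), we obtain

$$
\dot X=r\big(AX+E_1+\eta\,\mathbf e_d\big)+E_2,\qquad |E_1|\le c\delta\nu,\quad |E_2|\le C\nu(1+\nu),
$$

where $\mathbf e_d$ is the $d$th coordinate vector. The vector $E_1$ contains the terms $(a_{i+1}/b_{i+1}-1)\xi_{i+1}$ and the contribution of $e$ to $\dot w$. The vector $E_2$ contains $\kappa\dot x_1$, the terms $\bar b_i\phi_{i+1}/r^{i-1}$, and the terms from differentiating $\bar b_i(x_1)$.

Also,

$$
\frac d{dt}(\kappa x_1^2)=2\kappa x_1(\xi_1+e-\kappa x_1)\le-\kappa^2x_1^2+|X|^2+6\delta\nu^2.
$$

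By (6), (14) and $|\eta|\le\omega+3\delta\bar K\nu$,

$$
\dot V\le-\nu^2+c\delta\nu^2+c\nu\omega+C\nu^2/\sqrt r.
$$

Fix $\delta$ with $c\delta\le1/8$. Then fix $r$ so that (13) holds and $C/\sqrt r\le1/8$. Young's inequality gives

$$
\dot V\le-\tfrac12\nu^2+c\omega^2.\tag{15}
$$

*The estimate for $\omega$.* By (8),

$$
\dot\eta=g\mu_u(\hat v-v-\eta)+\chi,\qquad
\chi=\frac{\bar b_d(\mu_t+\mu_x\dot x+\mu_\psi q_\psi)+\dot{\bar b}_d\,\mu}{r^d}-\dot v.
$$

We have $|\hat v-v|\le3\delta\bar K\nu$. By A3 and (14), almost everywhere,

$$
|\chi|+|\dot\nu|\le C'\big(\nu+\omega+|x_\Delta|+\sqrt\alpha+\sqrt{\alpha_\Delta}\big).
$$

When $\omega>0$, we have $\operatorname{sgn}(\eta)(\hat v-v-\eta)\le-\omega$. Since $\mu_u\ge1/j$, Young's inequality yields

$$
\frac d{dt}\omega^2\le-\frac gj\omega^2+\frac{C'}g\big(\nu^2+\omega^2+|x_\Delta|^2+\alpha+\alpha_\Delta\big).\tag{16}
$$

*The delayed terms.* By A5, every nonnegative signal $h$ satisfies $\int_{t_0}^th_\Delta\le j\int_{t_0-\theta}^th$. Integrating A4 and using (14) therefore gives

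$$
V_\psi(\psi(t))+\int_{t_0}^t(|x_\Delta|^2+\alpha+\alpha_\Delta)\le C'\Big(\mathcal I(t_0)+\int_{t_0}^t(\nu^2+\omega^2)\Big).\tag{17}
$$

Combining (15)–(17),

$$
U(t)+\int_{t_0}^t\Big[\frac{\nu^2}2+\Big(\frac g{jr}-c\Big)\omega^2\Big]
\le U(t_0)+\frac{C'}g\Big(\mathcal I(t_0)+\int_{t_0}^t(\nu^2+\omega^2)\Big).
$$

For large $g$, this implies (11). By (13), $U$ never reaches $\kappa(j+\frac12)^2$, so the estimates hold on all of $[t_0,t_1)$. They also give (12). $\square$

**Design of the gain schedule and of $\Lambda$:** Start with $N_1=1$ and proceed recursively.

1. Given $N_j$, let $B_j$ be supplied by Lemma 5 with $N=N_j+1$.
2. Let $\kappa_j,r_j,g_j,N'$ be supplied by Lemma 6 for $(j,B_j)$.
3. Set $N_{j+1}=\max\{N_j,N'\}+1$.

Choose smooth functions $\kappa,r,g:\mathbb R\to[1,\infty)$ equal to $\kappa_j,r_j,g_j$ on $[j+\frac14,j+1]$.

By (1) and (8), there is a known $D_j>0$ bounding $|\frac d{dt}(x_1,\sigma)|$ whenever $\theta\le j$, $|x|+|u|\le B_j$, $|w|\le B_j$ and $0<\rho\le j+1$. This bound does not depend on $\Lambda$, because $\dot\rho$ does not occur in (8).

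Put $h_j=\max\{|x_1|-j,\ |\sigma|-N_j\}$. Choose smooth functions $\beta_j(\rho,x_1,\sigma)\in[0,1]$ such that

- $\beta_j=1$ if $\rho\le j+\frac14$ and at least one of $h_j\ge-\frac14$ and $\rho\ge j$ holds;
- $\beta_j=0$ if $\rho\ge j+\frac12$, and also if both $h_j\le-\frac12$ and $\rho\le j-\frac14$.

These conditions define disjoint closed sets, so such functions exist. Choose a smooth $\epsilon(\rho)>0$ with $\epsilon\le1/(8N_{j+1})$ on $[j,j+1]$, and set

$$
\Lambda=\epsilon(\rho)(|y|^2+|w|^2)+\sum_{j\ge1}4(j+1)D_j\beta_j.\tag{18}
$$

The sum is locally finite. Hence the controller is $C^\infty$.

**Analysis of boundedness:** Fix a plant and an initial history. Take an integer $j\ge\theta$ so large that the history satisfies the hypotheses of Lemma 5, $h_j(0)<0$, and $\rho(0)<j$. If $h_j<0$ and $\rho<j$ throughout the solution, then $(x_1,\sigma,\rho)$ is bounded. Otherwise, let $t'$ be the first time at which one of these inequalities fails.

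As long as $(x_1,\sigma)$ stays within $1/4$ of its value at $t'$ and $\rho\le j+\frac14$, Lemma 5 bounds its speed by $D_j$. During this time $\beta_j=1$, so $\dot\rho\ge4(j+1)D_j$. Thus $\rho$ reaches $j+\frac14$ at some time $t_0$ before $(x_1,\sigma)$ has moved by $1/4$.

By Lemma 5, all hypotheses of Lemma 6 hold at $t_0$. Hence (12) holds for as long as $\rho\le j+1$.

While $\rho\in[j+\frac12,j+\frac34]$, every $\beta_i$ vanishes. For $i\le j$ this follows from the value of $\rho$, and for $i>j$ it follows from (12). By (12) and (18), $\rho$ can increase by at most $1/8$ in this interval. It therefore never exceeds $j+\frac58$, and (12) holds for the rest of the solution.

In both cases $(x_1,\sigma,\rho)$ is bounded. Lemma 5 then bounds $x$ and $\psi$, and (9) bounds $\zeta$. Since $\rho\ge\rho(0)>0$, the state $z$ stays in a compact subset of $Z$, and the solution is global.

**Analysis of convergence:** Since $\rho$ is bounded, (18) gives $y,w\in L^2$. Their derivatives are bounded, so $y,w\to0$. Lemma 5 gives $x\to0$, and hence $\tilde u\to0$.

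By A3, $\dot\mu=g\mu_u(\tilde u-\mu)+O(1)$. Fix $\varepsilon>0$. For large $t$, whenever $|\mu|\ge\varepsilon$, we have $\frac d{dt}|\mu|\le D$ for a constant $D>0$. If $|\mu(t)|\ge2\varepsilon$ at a large time $t$, then $|\mu|\ge\varepsilon$ on $[t-\varepsilon/D,t]$. On that interval $x_n$ changes by at least $\varepsilon^2/D$, which is incompatible with $x_n\to0$.

Thus $\mu\to0$. Now A4 gives $\dot V_\psi\le-V_\psi/\theta+o(1)$, so $\psi\to0$. This proves P1.

**Analysis of Lyapunov stability:** Fix a plant, and let $C_*$ denote constants depending on it. By A3, the function $\mu(t,0,\psi,\cdot)$ has a unique zero $\bar u(t,\psi)$, which is bounded and $C^1$. Since $\mu_t(t,0,0,u)=0$, the value $u^*=\bar u(t,0)$ is constant. We first show that

$$
|\bar u(t,\psi)-u^*|\le C_*\sqrt{V_\psi(\psi)}\qquad(t\ge0).\tag{19}
$$

Starting from $(t,\psi)$, solve the auxiliary equation

$$
d\psi/ds=q_\psi(s,0,\psi,\bar u(s,\psi),0,0,u^*).
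$$

For these arguments $\mu=\mu_\Delta=0$, so $dV_\psi/ds\le-\alpha$. Since $V_\psi\le\theta\alpha$, it follows that $\psi(s)\to0$ and

$$
\int_t^\infty\sqrt\alpha\,ds\le2\sqrt{\theta V_\psi(\psi(t))}.
$$

Differentiating $\mu=0$ gives $|d\bar u/ds|\le C_*\sqrt\alpha$. Hence $\bar u$ converges, and its total variation is bounded by the right side of (19).

The bound on $\mu_t$ also gives $|\mu(0,0,\psi(s),\bar u)|\le C_*s\sqrt\alpha$. Because $\sqrt\alpha$ is integrable, the right side tends to zero along a sequence $s\to\infty$. The limit of $\bar u$ is therefore $u^*$, which proves (19).

Now choose an integer $j>\max\{\theta,|u^*|\}$, and let

$$
S=\{\rho=j+\tfrac58,\ \zeta=(u^*,0)\}.
$$

This set is a point in case (i) and a circle in case (ii). For histories near $\{x=0,\psi=0,z\in S\}$, Lemma 6 applies with $t_0=0$, and $U(0)+\mathcal I(0)$ is arbitrarily small.

While $\rho\in[j+\frac12,j+\frac34]$, all $\beta_i$ vanish as before. By (11) and (18), the total change in $\rho$ is arbitrarily small, so $\rho$ remains in this interval. By (11), (14) and (17), the signals $x,w,\mu,\psi$ remain arbitrarily small. Finally,

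$$
|u-\bar u(t,\psi)|\le\theta|\mu(t,0,\psi,u)|\le\theta\big(|\mu(t,x,\psi,u)|+C_*|x|\big).
$$

With (19), this keeps $u$ close to $u^*$. Since $W=0$ at $y=0$, it also keeps $\zeta$ close to $(u^*,0)$.

We obtain P3 in case (i) and P2 in case (ii). Together with Section III, this proves Theorem 1. $\square$

## V. Conclusion

Among time-invariant $C^2$ controllers that globally regulate (1) under A1–A5, the $n+3$ states of [1] can be reduced to exactly $\max\{2,n-1\}$ if a stable equilibrium is required. If the controller may keep oscillating while the plant is at rest, stability requires exactly three states for every $n\ge4$. The construction minimizes order and makes no attempt to keep the gains moderate. Whether two states suffice for $n\ge4$ when Lyapunov stability is dropped remains open.
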